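# A Short Proof of Constant-Factor Time-Optimal Multi-Robot Routing on Fully Occupied Grids of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(V,E)$ be a grid of fixed dimension $k\ge2$, with at least two vertices along each axis and $|V|\ge6$. Suppose every vertex holds a labeled robot, and let $d_g\ge1$ be the largest distance from a robot to its goal. A theorem of Yu states that a collision-free plan of makespan $O(d_g)$ can be computed in time that is both $O(d_g^k|V|)$ and $O(|V|^2)$. We give a short proof that lowers the running time to $O(d_g|V|)$. The algorithm, FlowAndRepair, assigns a walk to each robot and executes the total flow of these walks without regard to labels. The resulting error has zero net flow on every edge, and three local permutations remove it. One argument covers all fixed dimensions and all aspect ratios.

## 1 Introduction

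We consider minimum-makespan routing of labeled robots on a $k$-dimensional grid with no vacant vertex. The largest start-to-goal distance $d_g$ is a lower bound on the makespan. Demaine, Fekete, Keldenich, Meijer and Scheffer [1] showed that it can be met within a constant factor for $k=2$. Yu [2] independently obtained this for every fixed $k\ge2$. Under the assumptions of [2] (fixed $k\ge2$, all sides at least $2$, $|V|\ge6$, full occupancy), this paper contributes the following.

- We give a complete and short proof of the $O(d_g)$ makespan bound (Theorem 4). It relies on two classical tools, odd–even transposition sort and bipartite edge coloring.
- The plan is computed deterministically in $O(d_g|V|)$ time. This extends the two-dimensional time bound of [1] to every fixed dimension and improves the $O(d_g^k|V|)$ bound of [2].
- The main step is a repair lemma (Lemma 7). If the robots have short, lightly congested walks to their goals that use each edge equally often in both directions, then three local permutations solve the instance.

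**Related work.** The proofs in [1] and [2] share an outline. They cut the grid into cells, clean up the flow between cells, and split it into batches. They then build vertex-disjoint paths through each cell for each batch, and queue the robots so that the right ones cross at the right times. In [1], the flow decomposition and the paths rely on planarity. In [2], the paths require a construction that reshapes a flow between two faces of a cell, and grids that are thin in some directions are separate cases. For general $k$, both that construction and the final theorem are given as proof sketches. Later work on polyominoes [3] and on other graph families [4] addresses different questions, and we know of no simpler proof for grids.

Our proof needs no disjoint paths through cells, no queues, and no comparison of $d_g$ with the side lengths. We decompose the flow on $G$ itself, where each unit circulation can be executed directly, and we allow the wrong robots to cross.

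Several ingredients are borrowed, and we reprove them in the form we need.

- The three-rotation exchange in Lemma 1 is from [5], [6]. Both [1] and [2] simulate swaps in this manner.
- Lemma 2 is the three-phase routing of product graphs [7], [8]. Lemma 3 combines it with the standard device of shifted partitions (cf. [9]).
- Lemma 6 is Yu's circulation decomposition [2], implemented with Gabow's Euler splitting [10].
- Lemma 7 builds on two local operations. Opposite flows are canceled in [1], [2], and a robot that is already in its goal cell serves as an intermediary in [2].
- The principle that a permutation with trivial flux factors into a few local layers appears, with auxiliary sites, in Freedman and Hastings's work on quantum cellular automata [11]. Idle sites replace auxiliary ones in [12]. We use no result of these two papers.

**Organization.** Section 2 fixes the model. Section 3 gives the subroutine for local rearrangement. Section 4 sketches FlowAndRepair, Section 5 proves the theorem, and Section 6 closes with two remarks.

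## 2 Preliminaries

Let $G=(V,E)$ be the $m_1\times\dots\times m_k$ grid, where $k\ge2$, $m_1\ge\dots\ge m_k\ge2$ and $|V|\ge6$. Write $d(\cdot,\cdot)$ for distance in $G$. All implied constants depend only on $k$.

Each vertex holds one robot, so an instance is a permutation $\pi$ of $V$: the robot starting at $v$ has goal $\pi(v)$. A *shift* is a permutation of $V$ that sends each vertex to itself or to a neighbor. A *move* is a shift that does not exchange the two ends of any edge. Moves are exactly the collision-free synchronous steps of [2]. A *solution* is a sequence of moves whose product is $\pi$, and its length is its *makespan*. Every solution has makespan at least
$$d_g=\max_{v\in V}d(v,\pi(v)).$$
We assume $d_g\ge1$, since otherwise there is nothing to do.

We use two published facts.

**(F1)** Odd–even transposition sort realizes any permutation of an $s$-vertex path in at most $s$ rounds, each exchanging disjoint pairs of neighbors [13, §5.3.4], [8]. Running it takes $O(s^2)$ time.

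**(F2)** The $N$ edges of a $\Delta$-regular bipartite multigraph can be partitioned into $\Delta$ perfect matchings (König's theorem), in $O(N\log(\Delta+1))$ time [14].

## 3 Local Rearrangement

We first show that we may count shifts instead of moves.

**Lemma 1.** *Every shift is a product of $O(1)$ moves, computable in $O(|V|)$ time.*

*Proof.* The orbits of size at least three are executed together in one move. It remains to exchange the ends of a set of disjoint edges.

A *ladder* is a subgraph formed by two unit squares that share one edge. Label it as a cycle $1,\dots,6$ with chord $\{1,4\}$. The moves $(1\,2\,3\,4)$, $(1\,4\,5\,6)$, $(6\,5\,4\,3\,2\,1)$, performed in this order, have net effect $(3\,4)$. This transposition and the $6$-cycle generate $S_6$. Hence any permutation of a ladder takes $O(1)$ moves inside it.

Every edge lies in a unit square, and every unit square lies in a ladder. Indeed, if $k=2$ then $m_1\ge3$, so we can attach a second square along the first axis. If $k\ge3$, we attach one using a third axis.

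For each edge to be exchanged, choose one of its ends and a ladder containing it. Group the edges by the coordinates of the chosen end modulo $7$. Within a group, the chosen ends are at distance at least $7$. Ladders have diameter $3$, so the ladders of a group are disjoint. We handle the $7^k$ groups in turn, each in parallel. ∎

A *box* is a subgrid that is a product of intervals. Sides with a single vertex are allowed.

**Lemma 2.** *Let $B$ be a box with at most $s$ vertices along each side. Every permutation of $B$ is a product of $O(s)$ shifts inside $B$, computable in $O(s|B|)$ time.*

*Proof.* We use induction on the dimension, with (F1) as the base case. Write $B=B'\times\{1,\dots,m\}$, with *columns* $\{u\}\times\{1,\dots,m\}$ and *layers* $B'\times\{t\}$. Form a bipartite multigraph on two copies of $B'$ with one edge per robot, joining its start column to its goal column. This graph is $m$-regular, so (F2) splits it into perfect matchings $M_1,\dots,M_m$.

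First, within each column, send the robot of $M_t$ to layer $t$. The robots in a layer now have distinct goal columns. Second, within each layer, send the robots to their goal columns, using the induction hypothesis. Third, within each column, send the robots to their goals. Each phase runs in parallel over columns or layers, and takes $O(s)$ shifts and $O(s|B|)$ time. ∎

For an integer $r\ge1$, call a permutation *$r$-local* if any two vertices in the same orbit are at distance at most $r$.

**Lemma 3 (Local Permutations).** *Every $r$-local permutation of $V$ is a product of $O(r)$ shifts, computable in $O(r|V|)$ time.*

*Proof.* For $j=0,\dots,k$, let $\mathcal P_j$ be the partition into boxes obtained by cutting every axis between $x-1$ and $x$ whenever $x\equiv jr\pmod{(k+1)r}$. These boxes have at most $(k+1)r$ vertices along each side.

On any one axis, the coordinates of an orbit lie in an interval $[a,a+r]$. Since $(a,a+r]$ contains exactly one multiple of $r$, at most one partition cuts the orbit along this axis. There are $k$ axes and $k+1$ partitions, so some $\mathcal P_j$ leaves the orbit uncut. Assign the orbit to one such $j$. For each $j$ in turn, execute the orbits assigned to it by applying Lemma 2 to all boxes of $\mathcal P_j$ in parallel. ∎

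## 4 From Local to Global: A Solution Sketch

### 4.1 The Difficulty

A small $d_g$ does not make $\pi$ local. In an example from [2], each robot on the perimeter of a square grid must advance one position clockwise. Here $d_g=1$, yet one orbit surrounds the whole grid. In general many long orbits are interleaved, and all must advance within the same $O(d_g)$ steps.

### 4.2 Sketch of FlowAndRepair

It is easy to give each robot a short walk to its goal without overloading any vertex. It is also easy to find $O(d_g)$ shifts that use each directed edge exactly as often as these walks do. The hard part would be making each robot follow its own walk, and we do not attempt it.

After the shifts, each robot could reach its goal by retracing its actual trajectory and then taking its intended walk. Summed over all robots, these two parts cancel on every edge. This cancellation lets us finish with local permutations.

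> **Algorithm 1: FlowAndRepair$(G,\pi)$**
>
> 1. Choose walks to the goals with length and congestion $O(d_g)$. No robot moves yet (Lemma 5).
> 2. Split the flow of these walks into $O(d_g)$ shifts and execute them (Lemma 6).
> 3. Finish with three $O(d_g)$-local permutations (Lemmas 7 and 3).
> 4. Return the plan with each shift replaced by $O(1)$ moves (Lemma 1).

## 5 FlowAndRepair: the Details

**Theorem 4.** *Fix $k\ge2$. Let $G=(V,E)$ be a fully occupied $m_1\times\dots\times m_k$ grid with $m_1\ge\dots\ge m_k\ge2$ and $|V|\ge6$. For every instance with $d_g\ge1$, a solution of makespan $O(d_g)$ can be computed deterministically in $O(d_g|V|)$ time. In particular, the time is $O(d_g^k|V|)$ and $O(|V|^2)$, and it is $o(|V|^2)$ when $m_1=o(|V|)$.*

A *routing* of a permutation $\sigma$ consists of one walk from $v$ to $\sigma(v)$ for each $v\in V$. The walks carry no timing. They may have length zero, and they may repeat vertices and edges. A *traversal* is one occurrence of a directed edge in one of the walks. The *flow* $f(u,w)$ of the routing is the number of traversals from $u$ to $w$. Exactly one walk starts and exactly one ends at each vertex, so
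$$\sum_w f(u,w)=\sum_w f(w,u)\qquad\text{for all }u\in V.\tag{1}$$

A routing has *cost at most $D$* if each walk has at most $D$ traversals and at most $D$ traversals leave each vertex. It is *balanced* if $f(u,w)=f(w,u)$ for all $u,w$. The trajectories of the robots under $T$ shifts, with waiting omitted, form a routing of cost at most $T$.

**Lemma 5 (Choosing Walks).** *A routing of $\pi$ of cost $O(d_g)$ can be computed in $O(d_g|V|)$ time.*

*Proof.* Give each fixed point of $\pi$ the walk of length zero. Going around each orbit, color the other vertices with three colors so that $v$ and $\pi(v)$ always differ.

As $v$ ranges over one color class, the pairs $\{v,\pi(v)\}$ are disjoint. Exchanging all these pairs is a $d_g$-local permutation, which Lemma 3 writes as $O(d_g)$ shifts. For each $v$ in the class, take as its walk the trajectory from $v$ to $\pi(v)$ under these shifts. All the walks are thus drawn from three routings of cost $O(d_g)$. ∎

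**Lemma 6 (Executing a Flow).** *Let $D$ be a power of two, and let $f$ be the flow of a routing of cost at most $D$. In $O(D|V|)$ time one can find $D$ shifts whose trajectories have flow exactly $f$.*

*Proof.* Define a $V\times V$ matrix $A$ by $A(u,w)=f(u,w)$ for $u\ne w$ and $A(u,u)=D-\sum_w f(u,w)$. Its entries are nonnegative integers. By (1), every row and column sums to $D$.

If $D>1$, every row and column has an even number of odd entries. Viewed as edges of a bipartite graph between rows and columns, the odd entries therefore decompose into cycles of even length. Round the corresponding entries of $A/2$ alternately up and down along each cycle, and call the result $A'$. Both $A'$ and $A-A'$ are nonnegative integer matrices whose rows and columns sum to $D/2$.

Recursing, we write $A$ as a sum of $D$ permutation matrices. Each is a shift, because $A$ is supported on the diagonal and on adjacent pairs. Every vertex is always occupied, so executing these shifts in any order produces exactly $f(u,w)$ traversals from $u$ to $w$.

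There are $D-1$ splits. Each takes $O(|V|)$ time, since each matrix has at most $(2k+1)|V|$ nonzero entries. ∎

**Lemma 7 (Repair).** *Suppose a permutation $\rho$ is given with a balanced routing of cost at most $D$, where $D\ge1$ is an integer. Then $\rho$ is a product of three $O(D)$-local permutations, computable in $O(D|V|)$ time.*

*Proof.* Regard $\rho(v)$ as the goal of the robot at $v$, and put $L=4kD$. Cut each axis with $m_i\ge2L$ into intervals of at least $L$ and fewer than $2L$ vertices, and leave the other axes whole. The resulting boxes are the *cells*. Each has diameter less than $2kL$.

A *crossing* is a traversal from one cell to another. A robot is a *traveler* if its walk contains a crossing, and a *resident* otherwise. A resident starts in the cell of its goal.

A crossing can leave a cell $C$ only from one of its two end layers along a cut axis. There are at most $2k$ such layers, each with at most $|C|/L$ vertices. Hence the number of crossings leaving $C$ is at most
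$$D\cdot 2k\,|C|/L=|C|/2.$$
Each traveler starting in $C$ accounts for at least one of these crossings, so $C$ has at least $|C|/2$ residents. We can therefore give every crossing $a$ a *helper* $h(a)$, a resident of the cell that $a$ leaves, with all helpers distinct.

Since the routing is balanced, we can also split the crossings into pairs $\{a,\bar a\}$ that traverse the same edge in opposite directions. Now perform three permutations.

1. For each pair $\{a,\bar a\}$, exchange $h(a)$ and $h(\bar a)$. Every helper $h(a)$ is now in the cell that $a$ *enters*.

2. Let $R$ be a traveler with crossings $a_1,\dots,a_s$ in order, where $a_i$ goes from cell $C_{i-1}$ to cell $C_i$. These cells need not be distinct. The robots
$$R,\ h(a_1),\ \dots,\ h(a_s)$$
currently lie in $C_0,C_1,\dots,C_s$, respectively. Send each helper to the position of its predecessor in this list, and send $R$ to the position of $h(a_s)$. This returns $h(a_i)$ to its own cell $C_{i-1}$ and puts $R$ in its goal cell $C_s$. The lists of different travelers are disjoint, so we do this for all travelers at once.

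3. Every robot is now in its goal cell, since residents that are not helpers have not moved. Permute each cell so that its robots reach their goals.

Each orbit of these three permutations lies in a single cell or in the cells met by a single walk. Its diameter is therefore at most $D+4kL=O(D)$.

The walks have at most $D|V|$ traversals in total. One scan lists the crossings by walk, by cell and by directed edge. These lists give the helpers, the pairs and the three permutations in $O(D|V|)$ time. ∎

*Proof of Theorem 4.* Lemma 5 gives a routing $(W_v)$ of $\pi$ of cost at most $D$, where we may take $D=O(d_g)$ to be a power of two. Let $f$ be its flow. Execute the $D$ shifts given by Lemma 6. Let $\tau$ be their product, and let $U_v$ be the trajectory from $v$ to $\tau(v)$.

The robot now at $\tau(v)$ must reach $\pi(v)$. Assign it the walk that follows $U_v$ backward and then $W_v$ forward. These walks form a routing of the remaining permutation $\rho=\pi\circ\tau^{-1}$. Both $(U_v)$ and $(W_v)$ have flow $f$, so the new flow from $u$ to $w$ is
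$$f(w,u)+f(u,w).$$
The routing is thus balanced. Each walk has at most $2D$ traversals, and by (1) at most $2D$ traversals leave each vertex.

By Lemma 7 with cost $2D$, followed by Lemma 3, $\rho$ is a product of $O(D)$ shifts. Hence $\pi=\rho\circ\tau$ is a product of $O(d_g)$ shifts, and by Lemma 1 a product of $O(d_g)$ moves.

Every stage takes $O(d_g|V|)$ time. The other time bounds follow from $1\le d_g<km_1\le k|V|$. ∎

## 6 Discussion

*Running time.* The bound $O(d_g|V|)$ is optimal in the worst case for algorithms that list each robot's movements. For $1\le t\le m_1/2$, take $2\lfloor m_1/(2t)\rfloor$ consecutive slabs of thickness $t$ along the first axis, and exchange them in adjacent pairs by translation. Then $d_g=t$, and at least half of the robots must travel distance $t$. Every solution therefore contains at least $d_g|V|/2$ individual movements.

*Constants.* We have not optimized the approximation factor, which is large and depends on $k$. The gains over [2] are a simpler proof and a lower asymptotic running time, and we make no claim of shorter plans in practice.

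## References

[1] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," arXiv:1801.01689, 2018.

[2] J. Yu, "Constant-factor time-optimal multi-robot routing on high-dimensional grids in mostly sub-quadratic time," arXiv:1801.10465, 2018. Conference version in *Robotics: Science and Systems XIV*, 2018.

[3] S. P. Fekete, R. Kosfeld, P. Kramer, J. Neutzner, C. Rieck, and C. Scheffer, "Coordinated motion planning: Multi-agent path finding in a densely packed, bounded domain," arXiv:2409.06486, 2024.

[4] L. McManamon and J. Yu, "Makespan bounds for synchronous pebble motion on graphs," arXiv:2611.05839, 2026.

[5] J. Yu and D. Rus, "Pebble motion on graphs with rotations: Efficient feasibility tests and planning," in *Algorithmic Foundations of Robotics XI*, Springer, 2015, pp. 729–746.

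[6] J. Yu and S. M. LaValle, "Optimal multi-robot path planning on graphs: Complete algorithms and effective heuristics," *IEEE Transactions on Robotics*, vol. 32, pp. 1163–1177, 2016.

[7] M. Baumslag and F. Annexstein, "A unified framework for off-line permutation routing in parallel networks," *Mathematical Systems Theory*, vol. 24, pp. 233–251, 1991.

[8] N. Alon, F. R. K. Chung, and R. L. Graham, "Routing permutations on graphs via matchings," *SIAM Journal on Discrete Mathematics*, vol. 7, pp. 513–530, 1994.

[9] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *Journal of the ACM*, vol. 32, pp. 130–136, 1985.

[10] H. N. Gabow, "Using Euler partitions to edge color bipartite multigraphs," *International Journal of Computer and Information Sciences*, vol. 5, pp. 345–355, 1976.

[11] M. Freedman and M. B. Hastings, "Classification of quantum cellular automata," arXiv:1902.10285, 2019.

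[12] M. Freedman, J. Haah, and M. B. Hastings, "The group structure of quantum cellular automata," arXiv:1910.07998, 2019.

[13] D. E. Knuth, *The Art of Computer Programming, Vol. 3: Sorting and Searching*, 2nd ed. Addison-Wesley, 1998.

[14] R. Cole, K. Ost, and S. Schirra, "Edge-coloring bipartite multigraphs in $O(E\log D)$ time," *Combinatorica*, vol. 21, pp. 5–12, 2001.
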